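\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,times}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ph}{\hat p}

\begin{document}

\title{Too Short, Too Soon: how far ahead a TMTI test must look}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The `Too Many, Too Improbable' (TMTI) tests of Mogensen and Markussen combine $m$ independent $p$-values by scanning the beta-transformed order statistics and stopping at the first term that is smaller than the next $n$. For $n=\infty$ this is the exact Berk--Jones test. We ask how large the look-ahead $n$ has to be, and show that there are three thresholds. Against a regular fixed alternative, the test has the Bahadur slope of the full scan if and only if $n\gg\log m$. Its $p$-value is no larger than that of the full scan, with probability tending to one, if and only if $n\gg m^{2/3}$. Between these scales, the loss in log $p$-value is asymptotically an explicit constant times $(m/n)\log(m/n^{3/2})$. Against a fraction $m^{-\beta}$ of Gaussian signals, a look-ahead $m^\theta$ attains the optimal detection boundary if and only if $\theta\ge 3-4\beta$. For fixed $n$ we also find the null tail, uniformly in $m$, and show that the first local minimum can give far smaller $p$-values than any fixed rank truncation.
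\end{abstract}

\section{Introduction}

A combination test has to decide how many of the smallest $p$-values to use. The truncated products of \citet{zaykin} and \citet{dudbridge} fix a threshold or a rank in advance. \citet{berkjones} let the data decide, by computing a $p$-value for each order statistic and taking the smallest. They showed that the logarithm of this statistic decreases linearly in the number $m$ of $p$-values under fixed alternatives. Its critical values are of order $1/(\log m\log\log m)$ \citep{gontscharuk,moscovich}, and \citet{moscovich} showed that it attains the detection boundary of \citet{ingster} and \citet{donohojin} for sparse normal mixtures.

\citet{tmti} introduced a third option. Their statistic TMTI$_n$ runs through the same sequence as Berk and Jones, but stops as soon as $n$ consecutive terms have failed to improve on the best one so far. In machine learning, such a rule is called early stopping with patience $n$. They study $n=1$ and $n=\infty$, calibrate the former by simulation and interpret it as a form of truncation. They also remark that intermediate values may guard against stopping too early, without pursuing this. The theory cited above concerns minima over a prescribed range of ranks, and we know of no asymptotic results for a finite look-ahead.

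In this paper, we determine where the scan stops and how much evidence is lost by stopping there. Under the null hypothesis it stops after $O(n)$ terms, however large $m$ is, and for fixed $n$ the probability that the statistic is below a small number $x$ is asymptotically $x\min\{m,\,n\log(1/x)/\log\log(1/x)\}$. Under a fixed alternative the scan runs much further, and we obtain the size of the resulting $p$-value from bounded $n$ up to $n=\infty$, with transitions at $n\asymp\log m$ and $n\asymp m^{2/3}$. Finally, we find the detection boundary for sparse normal mixtures at every polynomial look-ahead.

The two transitions have classical origins. The first comes from the law of \citet{erdosrenyi} for the largest average over a window of logarithmic length. The second is an instance of cube root asymptotics \citep{chernoff,kimpollard}. Times at which a Brownian motion without drift is extremal over a window of given length were studied by \citet{leuridan}. All proofs are in the appendix.

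\section{The TMTI statistics with a finite look-ahead}\label{sec:setup}

\subsection{Notation and setup}
Let $P_1,\dots,P_m$ be independent $p$-values with order statistics $P_{(1)}\le\dots\le P_{(m)}$. The null hypothesis is that they are exactly uniform, and we write $\PP_0$ for probabilities under it. Put
\[
\pi_k(u)\coloneqq\binom mk u^k(1-u)^{m-k},\qquad B_k(u)\coloneqq\sum_{j=k}^m\pi_j(u),\qquad Y_k\coloneqq B_k(P_{(k)})
\]
for $1\le k\le m$, and $Y_k\coloneqq2$ for $k>m$. Each of $Y_1,\dots,Y_m$ is uniform under $\PP_0$.

\begin{definition}[\citealp{tmti}]
For $n\in\mathbb N\cup\{\infty\}$, let $L_n$ be the smallest $l\ge1$ such that $Y_l<Y_k$ whenever $l<k\le l+n$. The TMTI$_n$ statistic is $Z_n\coloneqq Y_{L_n}$. Its null CDF is denoted by $\gamma_n$, and its $p$-value is $\ph_n\coloneqq\gamma_n(Z_n)$.
\end{definition}

We call $n$ the \emph{look-ahead}. For comparison, the statistic truncated at rank $c$ is $Z_{\infty,c}\coloneqq\min_{k\le c}Y_k$, with $p$-value $\ph_{\infty,c}$. Dependence on $m$ is suppressed, and $n$ may depend on $m$ unless it is said to be fixed. Throughout,
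\[
I(s)\coloneqq s-1-\log s .
\]

\subsection{Basic properties of the scan}

\begin{lemma}\label{lem:scan}
(a) We have $Z_n=\min_{k\le L_n+n}Y_k$. Moreover, $L_n$ is non-decreasing and $Z_n$ is non-increasing in $n$.

(b) If $l\le l'$ and $Y_l<Y_k$ whenever $l'<k\le l'+n$, then $L_n\le l'$.
\end{lemma}

In particular $Z_\infty\le Z_n\le Y_1$, so that
\begin{equation}\label{eq:crude}
x\le\gamma_n(x)\le\gamma_\infty(x)\le mx\qquad(0<x<1).
\end{equation}
Where the scan stops depends on the increments $\Delta_k\coloneqq\log(Y_{k+1}/Y_k)$. To describe them, define
\[
g_k(u)\coloneqq\frac{B_{k+1}(u)}{B_k(u)},\qquad r_k(u)\coloneqq\frac{(m-k)u}{(k+1)(1-u)},\qquad \psi(g)\coloneqq\frac{\log(1/g)}{1-g}.
\]
The function $\psi$ is decreasing on $(0,1)$ and satisfies $1<\psi(g)<1/g$.

\begin{lemma}\label{lem:incr}
(a) For $1\le k<m$ and $0<u\le v<1$, there is $\xi\in[u,v]$ such that
\[
\log\frac{B_{k+1}(v)}{B_k(u)}=(1-g_k(\xi))\,k\log\frac vu+\log g_k(v).
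\]
(b) The function $g_k$ is increasing, and for $0\le J\le m-k$,
\[
\frac{r_k}{1+r_k}\le g_k\le r_k,\qquad \frac1{1-g_k}\ge\sum_{i=0}^Jr_{k+J}^{\,i}.
\]
(c) Let $l<k\le m$ and $s>0$, and set $v_l=P_{(l)}$ and $v_{j+1}=v_je^{s/j}$. If $v_k\le P_{(k)}$ and $\psi(g_j(v_{j+1}))<s$ for $l\le j<k$, then $Y_k>Y_l$.
\end{lemma}

Under the null hypothesis the variables $k\log(P_{(k+1)}/P_{(k)})$ are independent exponentials. Lemma~\ref{lem:incr} thus allows us to compare $\log Y_k$ with a random walk.

\section{The behavior of $\gamma_n$}\label{sec:null}

The first result bounds the length of the scan, and hence the correction for multiplicity, in terms of $n$ alone.

\begin{theorem}\label{thm:length}
There are absolute constants $C_1,C_2$ such that, for all $m,n\in\mathbb N$, $K>0$ and $x\in(0,1)$,
\[
\PP_0(L_n>K)\le C_1e^{-K/(C_1n)}\qquad\text{and}\qquad\gamma_n(x)\le C_2\,nx\log(e/x).
\]
\end{theorem}

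For fixed $n$, the critical values therefore stay bounded away from zero as $m$ grows, in contrast to those of TMTI$_\infty$. One might then expect $\gamma_n(x)/x$ to be bounded, as it is for a fixed rank truncation. It is not.

\begin{theorem}\label{thm:tail}
Fix $n\in\mathbb N$ and let $K_x\coloneqq n\log(1/x)/\log\log(1/x)$. As $x\downarrow0$, uniformly in $m\ge1$,
\[
\gamma_n(x)=(1+o(1))\,x\min(m,K_x).
\]
Furthermore, with $c=\min(m,\lfloor K_x\rfloor)$, the symmetric difference of the events $\{Z_n\le x\}$ and $\{Z_{\infty,c}\le x\}$ has null probability $o(\gamma_n(x))$, uniformly in $m$.
\end{theorem}

Under the null hypothesis, then, TMTI$_n$ does act as a rank truncation, but the rank depends on the threshold. The stronger the evidence, the more order statistics the scan uses.

\section{Evidence against a fixed alternative}\label{sec:fixed}

In this section the $P_i$ are i.i.d.\ with a quantile function $Q$ that does not depend on $m$, and limits are taken as $m\to\infty$. We impose the following condition.
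\begin{itemize}
\item[(A1)] $Q$ is a twice continuously differentiable bijection of $(0,1)$ with $Q'>0$ and $Q(t)<t$. As $t\downarrow0$, we have $Q(t)/t\to r_0\in[0,1)$ and $b(t)\coloneqq tQ'(t)/Q(t)\to b_0<\infty$.
\end{itemize}
Since $\log Q(t)/\log t\to b_0$, we have $b_0\ge1$, with equality if $r_0>0$. For example, one-sided $Z$-tests in which a fixed positive fraction of the means equal $\mu>0$ satisfy (A1) with $r_0=0$ and $b_0=1$.

\subsection{A bounded look-ahead}

\begin{theorem}\label{thm:bounded}
Assume (A1) with $r_0=0$, and let $\lambda_m\coloneqq1/(mQ(1/m))$. For fixed $n$ and $c$, in probability,
\[
\frac{\log\log(1/\ph_n)}{\log\lambda_m}\to\frac{n}{b_0+n(b_0-1)},\qquad\text{whereas}\qquad\frac{\log(1/\ph_{\infty,c})}{\log\lambda_m}\to c .
\]
\end{theorem}

Note the double logarithm on the left. For the $Z$-tests above, the minimum-$p$ test ($c=1$) returns a $p$-value $\lambda_m^{-1+o_P(1)}$, and truncation at rank $c$ raises this to the power $c$. The first local minimum returns $\exp(-\lambda_m^{1+o_P(1)})$. Thus TMTI$_1$ behaves very differently from a fixed truncation when signals are present.

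\subsection{A logarithmic look-ahead}

Define the rate function
\[
D(t)\coloneqq t\log\frac t{Q(t)}+(1-t)\log\frac{1-t}{1-Q(t)} .
\]
As $0<D(t)\le t\log(t/Q(t))$, it extends continuously by $D(0)=D(1)=0$. The full scan satisfies $m^{-1}\log(1/\ph_\infty)\to\max D$, that is, its Bahadur slope is $2\max D$; see \citet{berkjones} or Lemma~\ref{lem:linear}(c). Put
\[
r(t)\coloneqq\frac{(1-t)Q(t)}{t(1-Q(t))},\qquad d(t)\coloneqq\log\frac1{r(t)},\qquad w(t)\coloneqq(1-r(t))b(t),\qquad\kappa(t)\coloneqq\frac{d(t)}{w(t)},
\]
and $\kappa(0)\coloneqq\lim_{t\downarrow0}\kappa(t)\in(1,\infty]$. Differentiation gives
\begin{equation}\label{eq:Dprime}
D'=d-w=w(\kappa-1).
\end{equation}
We shall see that near rank $tm$ the increments $\Delta_k$ are close to $w(t)(E_k-\kappa(t))$, where the $E_k$ are independent standard exponentials.

For $a>0$, let $s_a>1$ solve $I(s_a)=1/a$ and let $t_a\coloneqq\inf\{t\in(0,1):\kappa(t)<s_a\}$. The set is non-empty, since $\kappa=1$ at a maximizer of $D$. Call $a$ \emph{regular} if $\kappa>s_a$ on $[0,t_a)$. Otherwise $s_a$ is the value of $\kappa$ at a local minimum, so all but countably many $a$ are regular. We also call $a=0$ regular, and set $t_a=0$ in that case.

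\begin{theorem}\label{thm:log}
Assume (A1) and that $n/\log m\to a\in[0,\infty)$, where $a$ is regular. Then, in probability,
\[
L_n/m\to t_a\qquad\text{and}\qquad m^{-1}\log(1/\ph_n)\to D(t_a)<\max D .
\]
\end{theorem}

\subsection{A longer look-ahead}

To compare with the full scan more finely, we require that $D$ rises to a non-degenerate maximum.
\begin{itemize}
\item[(A2)] $D$ has a unique maximizer $t_*$, with $D'>0$ on $(0,t_*)$ and $\chi\coloneqq-D''(t_*)>0$.
\end{itemize}
Write $w_*\coloneqq w(t_*)$. Let $W$ be a standard two-sided Brownian motion, and set
\[
X(y)\coloneqq w_*W(y)+\tfrac12\chi y^2,\qquad R_h\coloneqq\inf\{y\in\mathbb R:X(y)\le X(y')\text{ for all }y'\in[y,y+h]\}.
\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] If $n/\log m\to\infty$ and $n/m^{2/3}\to0$, then
\[
\log\frac{\ph_n}{\ph_\infty}=(1+o_P(1))\,\frac{w_*^2}{\chi}\,\frac mn\,\log\frac m{n^{3/2}} .
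\]
\item[(ii)] If $n/m^{2/3}\to h\in(0,\infty)$, then $m^{-1/3}\log(\ph_n/\ph_\infty)$ converges in distribution to $X(R_h)-\min X$, which is positive with positive probability.
\item[(iii)] If $n/m^{2/3}\to\infty$, then $\PP(Z_n=Z_\infty)\to1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:iff}
Assume (A1) and (A2). Then $\log\ph_n/\log\ph_\infty\to1$ in probability if and only if $n/\log m\to\infty$, and $\PP(\ph_n\le\ph_\infty)\to1$ if and only if $n/m^{2/3}\to\infty$.
\end{corollary}

Neither threshold depends on the alternative, so $n$ can be chosen without knowing $Q$.

\begin{remark}
Let $Q(t)=t^2$. Then $D'(t)=\log(1+1/t)-2/(1+t)$ and $D''(t)=-(1-t)/(t(1+t)^2)$, so (A1) and (A2) hold with $t_*\approx0.255$. The evidence $\log(1/\ph)$ is asymptotic to $c\log m$ for truncation at rank $c$. It is $m^{n/(n+2)+o_P(1)}$ for a fixed look-ahead $n$, and about $0.179\,m$ for the full scan. The constant in Theorem~\ref{thm:main}(i) is $4t_*/(1-t_*)\approx1.37$.
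\end{remark}

\section{Power against sparse alternatives}\label{sec:sparse}

Now let $P_i=1-\Phi(V_i)$, where the $V_i$ are i.i.d.\ from $(1-\varepsilon)N(0,1)+\varepsilon N(\mu,1)$, with
\[
\varepsilon=m^{-\beta},\qquad\mu=\sqrt{2\rho\log m},\qquad \beta\in(1/2,1),\quad\rho>0 .
\]

\begin{theorem}\label{thm:sparse}
Suppose that $\log n/\log m\to\theta\in[0,1]$, and define
\[
q_*\coloneqq\min\{1,\max(4\beta-2,1-\theta)\},\qquad\rho_\theta(\beta)\coloneqq\Big(\sqrt{q_*}-\sqrt{(1+q_*)/2-\beta}\Big)^2 .
\]
For every $\alpha\in(0,1)$, the power $\PP(\ph_n\le\alpha)$ tends to $1$ if $\rho>\rho_\theta(\beta)$, and to $\alpha$ if $\rho<\rho_\theta(\beta)$.
\end{theorem}

The curve $\rho_1$ is the optimal detection boundary, and $\rho_0$ is the boundary of the minimum-$p$ test \citep{ingster,donohojin}. We have $\rho_\theta(\beta)=\rho_1(\beta)$ exactly when $\theta\ge3-4\beta$. Hence the first local minimum attains the optimal boundary for $\beta\ge3/4$ and for no smaller $\beta$. This agrees with the simulations of \citet{tmti}, in which TMTI$_1$ is competitive for very sparse signals and falls behind TMTI$_\infty$ for denser ones.

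\section{Conclusion}

How far a TMTI test must look depends on what is required of it. A look-ahead of one attains the optimal boundary for very sparse signals. Under (A1) and (A2), any look-ahead of larger order than $\log m$ recovers the Bahadur slope of the full scan, and any look-ahead of larger order than $m^{2/3}$ recovers the statistic itself. The latter choice also attains the optimal boundary for $\beta\ge7/12$, while attaining it for every $\beta>1/2$ requires $n\ge m^{1-o(1)}$.

Apart from Theorem~\ref{thm:length}, the theorems are asymptotic. Several involve iterated logarithms, and we have not assessed their accuracy for moderate $m$ and $x$. The null results assume independent and exactly uniform $p$-values. Since TMTI$_n$ need not be monotone in the $p$-values \citep{tmti}, they do not transfer automatically to conservative ones.

\appendix
\section{Proofs}

We write w.h.p.\ for `with probability tending to one'. Let $U_{(k)}\coloneqq Q^{-1}(P_{(k)})$, where $Q$ is the identity under the null hypothesis, and let $E_k\coloneqq k\log(U_{(k+1)}/U_{(k)})$. We use the following standard facts.
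\begin{itemize}
\item[(F1)] The variables $E_1,\dots,E_{m-1}$ are i.i.d.\ standard exponential, and $(E_1,\dots,E_{k-1})$ is independent of $U_{(k)}$ \citep{malmquist}. The ratios $U_{(j)}/U_{(k)}$, $j<k$, are functions of this vector and are distributed as the order statistics of $k-1$ uniforms.
\item[(F2)] $\PP(E_1+\dots+E_n\ge ns)\le e^{-nI(s)}$ for $s\ge1$.
\item[(F3)] The successive averages of non-negative exchangeable variables form a reverse martingale. Their maximum therefore exceeds $A$ times the mean with probability at most $1/A$.
\item[(F4)] $\max_k|U_{(k)}-k/m|=O_P(m^{-1/2})$ and $\max_k|\log(mU_{(k)}/k)|=O_P(1)$. For each $\eta>0$, we have $\limsup_m\PP(\max_{k\ge k_0}|mU_{(k)}/k-1|>\eta)\to0$ as $k_0\to\infty$.
\end{itemize}
The last two claims in (F4) follow from the strong law, on writing the $U_{(k)}$ as normalized partial sums of exponentials.

\subsection{Proof of Lemma \ref{lem:scan}}
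Say that $j$ \emph{qualifies} if $Y_j<Y_k$ for $j<k\le j+n$. The last minimizer of $Y$ on $[1,L_n+n]$ is at most $L_n$ and qualifies, so it equals $L_n$. An index that qualifies for one look-ahead qualifies for every smaller one, which gives the monotonicity. For (b), the last minimizer of $Y$ on $[l,l']$ qualifies.

\subsection{Proof of Lemma \ref{lem:incr}}
We have $B_k'(u)=k\pi_k(u)/u$ and $\pi_k/B_k=1-g_k$. Hence
\[
\log\frac{B_k(v)}{B_k(u)}=\int_u^vk(1-g_k(z))\frac{dz}z,
\]
and (a) follows from the mean value theorem. Since $\pi_{j+1}/\pi_j=r_j$,
\[
\frac1{1-g_k}=\frac{B_k}{\pi_k}=1+r_k+r_kr_{k+1}+\dots+r_k\cdots r_{m-1}.
\]
This gives (b), because $r_j(u)$ is increasing in $u$ and decreasing in $j$. In the setting of (c), parts (a) and (b) give
\[
\log\frac{B_{j+1}(v_{j+1})}{B_j(v_j)}\ge\big(1-g_j(v_{j+1})\big)\big(s-\psi(g_j(v_{j+1}))\big)>0 .
\]
Thus $Y_k\ge B_k(v_k)>B_l(v_l)=Y_l$. For later use, we note that under the null hypothesis the condition $v_k\le P_{(k)}$ reads
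\begin{equation}\label{eq:above}
\sum_{j=l}^{k-1}\frac{E_j-s}j\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:length}}
Let $\delta=1/(10\sqrt n)$, $s=1+10\delta$ and $J=\lceil1/\delta\rceil$. Suppose that $200n\le j\le m/2$ and $(1-\delta)(j+1)/m\le u<1$. Then $J\le\delta j\le\delta(m-j)$, so
\[
r_{j+J}(u)\ge(1-\delta)\,\frac{j+1}{j+J+1}\cdot\frac{m-j-J}{m-j+\delta j}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\ge1-4\delta .
\]
By Lemma~\ref{lem:incr}(b), $1/(1-g_j(u))\ge(1-e^{-4})/(4\delta)\ge1/(5\delta)$. Therefore
\begin{equation}\label{eq:psi}
\psi(g_j(u))<1/(1-5\delta)\le s .
\end{equation}
For $200n\le l\le m/2-2n$, let $A_l$ be the event that \eqref{eq:above} holds for all $k\in(l+n,l+2n]$. Suppose that $A_l$ occurs and that $P_{(l)}\ge(1-\delta)l/m$. As $s\ge1$, the sequence $v_j/j$ is non-decreasing, so \eqref{eq:psi} applies with $u=v_{j+1}$. Lemmas~\ref{lem:incr}(c) and~\ref{lem:scan}(b) then give $L_n\le l+n$.

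We claim that $\PP_0(A_l)\ge c_0$ for an absolute constant $c_0>0$. Consider the $2n$ independent variables $(l/j)(E_j-1)$, $l\le j<l+2n$, whose weights $l/j$ lie in $[0.99,1]$. Since $2n(s-1)=2\sqrt n$, the event $A_l$ occurs if the first $n$ of them sum to at least $4\sqrt n$ and all partial sums of the last $n$ are at least $-2\sqrt n$. The second condition has probability at least $3/4$ by Kolmogorov's inequality. The probability of the first is bounded below by the Berry--Esseen theorem for large $n$, and by $\PP(E_1\ge6)^n$ for the remaining $n$. This proves the claim.

We may assume that $800n\le K<m$. Choose $M$ indices $l\in[K/4,K/2-2n]$, spaced $2n$ apart, with $K/(8n)-2\le M\le K/n$. The corresponding events $A_l$ are independent. The binomial Chernoff bound gives $\PP_0(P_{(l)}<(1-\delta)l/m)\le e^{-l\delta^2/2}$. Hence
\[
\PP_0(L_n>K)\le(1-c_0)^M+Me^{-K/(800n)},
\]
which proves the first assertion. The second follows from $\gamma_n(x)\le Kx+\PP_0(L_n>K)$ with $K=C_1n\log(1/x)$.

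\subsection{Proof of Theorem \ref{thm:tail}}
Write $\ell=\log(1/x)$ and fix $\epsilon\in(0,1)$. All estimates below hold for $x$ below a bound that depends only on $n$ and $\epsilon$.

\textbf{Upper bound.} We have
\begin{equation}\label{eq:split}
\gamma_n(x)\le(1+\epsilon)K_xx+\PP_0(L_n>C_1n\ell)+\sum_k\Big\{\frac x\ell+\PP_0\Big(\frac x\ell<Y_k\le x,\ L_n\ge k\Big)\Big\},
\end{equation}
where the sum is over $(1+\epsilon)K_x<k\le\min(m,C_1n\ell)$. Fix such a $k$ and put $z=\ell^{-1/((1+\epsilon)n)}$. Since $B_k(u)\le(emu/k)^k$, the inequality $Y_k>x/\ell$ implies $mP_{(k)}/k\ge z/3$.

Let $s=\log\ell/((1+\epsilon/2)n)$. Let $G$ be the event that $P_{(\lceil k/4\rceil)}\ge P_{(k)}/8$ and that $E_l\ge ns$ for some $l\in[k/4,k/2-n]$. By (F1), $G$ is independent of $Y_k$, and by Hoeffding's inequality,
\[
\PP_0(G^c)\le e^{-k/32}+\exp\big(-\tfrac k5\,\ell^{-1/(1+\epsilon/2)}\big)\le1/\ell .
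\]
Suppose that $G$ occurs and $Y_k>x/\ell$. For $j\le k/2$ and $P_{(k)}/8\le u<1$, we have $r_j(u)\ge mu/(2k)\ge z/48$. By Lemma~\ref{lem:incr}(b), it follows that $\psi(g_j(u))\le(1+o(1))\log(1/z)<s$. Moreover, $E_l\ge ns$ implies \eqref{eq:above} with $k$ replaced by any of $l+1,\dots,l+n$. Lemma~\ref{lem:incr}(c) gives $L_n\le l<k$.

Each probability in the sum in \eqref{eq:split} is therefore at most $x/\ell$. By Theorem~\ref{thm:length}, $\gamma_n(x)\le(1+\epsilon)K_xx+O(x)$. Also $\gamma_n(x)\le mx$.

\textbf{Lower bound.} Now let $k\le\min(m,(1-\epsilon)K_x)$ and $z=\ell^{-1/((1-\epsilon)n)}$, so that $x^{1/k}\le z$. Forming $k$ disjoint groups of $\lfloor m/k\rfloor$ trials shows that $B_k(u)\ge(1-e^{-mu/(2k)})^k$. Thus $Y_k\le x$ implies $mP_{(k)}/k\le4z$. Put
\[
s=-\log(8z\log\ell)\sim\frac{\log\ell}{(1-\epsilon)n},
\]
and let $G_k$ be the event that, for all $j<k$ and all $l\le k-n$,
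\[
\frac{P_{(j)}}{P_{(k)}}\le\frac jk\log\ell,\qquad\sum_{i=j}^{k-1}E_i\le\frac{(k-j)s}2,\qquad\sum_{i=l}^{l+n-1}E_i\le ns .
\]
This event is independent of $Y_k$. Apply (F3) to the spacings of the ratios and to $E_{k-1},\dots,E_1$, and apply (F2) to the last condition. This gives
\[
\PP_0(G_k^c)\le1/\log\ell+2/s+K_xe^{-nI(s)}=o(1).
\]
On $G_k\cap\{xe^{-s/2}<Y_k\le x\}$, we have $r_j(P_{(j+1)})\le e^{-s}$ for $j<k$, and hence $\Delta_j\le E_j-s$ by Lemma~\ref{lem:incr}. It follows that $Y_j\ge e^{s/2}Y_k>x$ for $j<k$, and that $Y_{l+n}\le Y_l$ for $l\le k-n$. So no index below $k$ qualifies, and $Z_n\le Y_k\le x$.

These events are disjoint for different $k$, because $k$ is the first index with $Y_k\le x$. Each has probability $(1-o(1))x$, and each is contained in both $\{Z_n\le x\}$ and $\{Z_{\infty,c}\le x\}$. Since $\epsilon$ is arbitrary and $\PP_0(Z_{\infty,c}\le x)\le cx$, both assertions follow.

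\subsection{Proof of Theorem \ref{thm:bounded}}
Under (A1), Lemma~\ref{lem:incr}(a) and the mean value theorem give
\begin{equation}\label{eq:rep}
\Delta_k=w_kE_k-d_k,\qquad w_k=(1-g_k(\xi_k))\,b(\zeta_k),\qquad d_k=-\log g_k(P_{(k+1)}),
\end{equation}
for some $\xi_k\in[P_{(k)},P_{(k+1)}]$ and $\zeta_k\in[U_{(k)},U_{(k+1)}]$.

Let $\Lambda=\log\lambda_m$. Then $\Lambda\to\infty$ and $\Lambda=(b_0-1+o(1))\log m$. Fix $\nu>0$ such that $\sigma\coloneqq(1-\nu(b_0-1))/b_0>0$, and let $K=\lceil\lambda_m^\nu\rceil$, which is $o(m)$. By (F4) and $b(t)\to b_0$, uniformly in $k\le K+n+1$,
\[
\log\frac{mP_{(k)}}k=-\Lambda+(b_0+o_P(1))\log(mU_{(k)})-\log k=-\Lambda+(b_0-1)\log k+o_P(\Lambda).
\]
This is at most $-(b_0\sigma+o_P(1))\Lambda$. By Lemma~\ref{lem:incr}(b), the same expansion holds for $\log g_k(u)$ when $u\in[P_{(k)},P_{(k+1)}]$. As $\max_{k\le K+n}E_k=O_P(\Lambda)$, we obtain, uniformly in $k\le K+n$,
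\begin{equation}\label{eq:extreme}
\Delta_k=b_0E_k-\Lambda+(b_0-1)\log k+o_P(\Lambda)\le b_0(E_k-\sigma\Lambda)+o_P(\Lambda),
\end{equation}
with equality in the last step for $k\ge K/2$. Also $\log Y_1=-(1+o_P(1))\Lambda$. Thus $\log Y_k=-(k+o_P(1))\Lambda$ for fixed $k$. This proves the claim about $\ph_{\infty,c}$, which lies between $Z_{\infty,c}$ and $cZ_{\infty,c}$.

The limit $\nu_*$ claimed for $\ph_n$ is the value of $\nu$ for which $\nu=n\sigma$. If $\nu<\nu_*$, choose $\sigma'\in(\nu/n,\sigma)$. By (F2), w.h.p.\ $E_l+\dots+E_{l+n-1}\le n\sigma'\Lambda$ for every $l\le K$. By \eqref{eq:extreme}, w.h.p.\ $Y_{l+n}<Y_l$ for all such $l$. Hence $L_n>K$, and
\[
\log Z_n\le\log Y_K\le-(b_0\sigma+o_P(1))K\Lambda .
\]
If $\nu>\nu_*$, choose $\sigma'\in(\sigma,\nu/n)$. The interval $[K/2,K]$ contains of the order of $\lambda_m^\nu$ disjoint blocks of $n$ indices. In each block, all the $E_k$ exceed $\sigma'\Lambda$ with probability $\lambda_m^{-n\sigma'}$. So w.h.p.\ some block has only positive increments, and $L_n\le K$. As $\Delta_k\ge-(1+o_P(1))\Lambda$, this gives $\log Z_n\ge-(1+o_P(1))K\Lambda$.

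Letting $\nu\to\nu_*$ from both sides shows that $\log\log(1/Z_n)/\Lambda\to\nu_*$. Finally, $\log\ph_n/\log Z_n\to1$ by \eqref{eq:crude} and Theorem~\ref{thm:length}.

\subsection{Lemmas for a growing look-ahead}

\begin{lemma}\label{lem:linear}
Assume (A1) and $n=o(m)$.

(a) Let $0<t'<t''<1$. Uniformly in $t'm\le k\le t''m$, we have $w_k=w(k/m)+O_P(m^{-1/2})$ and $d_k=d(k/m)+O_P(m^{-1/2})$. If $m^{-1/2}+n/m\ll\eta_m\ll1$, there are non-random numbers $w_l^\pm>0$ such that w.h.p., for all $t'm\le l\le t''m$ and $l\le k\le l+2n$,
\begin{equation}\label{eq:sandwich}
w_l^-\big(E_k-\kappa(l/m)-\eta_m\big)\le\Delta_k\le w_l^+\big(E_k-\kappa(l/m)+\eta_m\big).
\end{equation}

(b) Let $0<s<\kappa(0)$ and $\epsilon>0$. There are $t',\bar w>0$ and $k_0$ such that, for large $m$ and with probability at least $1-\epsilon$, we have $\Delta_k\le\bar w(E_k-s)$ for $k_0\le k\le2t'm$, and $\Delta_k\le2b_0E_k$ for $k<k_0$.

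(c) $\max_{k\le m}|m^{-1}\log Y_k+D(k/m)|\to0$ in probability.
\end{lemma}

\begin{proof}
(a) Let $J=\lceil\sqrt m\rceil$ and $u\in[P_{(k)},P_{(k+1)}]$. By (F4), both $r_k(u)$ and $r_{k+J}(u)$ equal $r(k/m)+O_P(m^{-1/2})$ uniformly, and $r(k/m)$ is bounded away from $0$ and $1$. By Lemma~\ref{lem:incr}(b), $g_k(u)=r(k/m)+O_P(m^{-1/2})$. The first claim now follows from \eqref{eq:rep}. For the second, apply the first on a slightly larger interval, and choose $m^{-1/2}+n/m\ll\eta_m'\ll\eta_m$. W.h.p., $w_k$ and $d_k$ are within $\eta'_m$ of $w(l/m)$ and $d(l/m)$. As $E_k\ge0$, we can take $w_l^\pm=w(l/m)\pm\eta_m'$.

(b) By (F4), for any $\eta>0$ and all large $k_0$, the event $\max_{k\ge k_0}|mU_{(k)}/k-1|\le\eta$ has probability at least $1-\epsilon$ for large $m$. Work on this event, with $k_0\le k\le2t'm$ and $u\in[P_{(k)},P_{(k+1)}]$. For fixed $J$, both $r_k(u)$ and $r_{k+J}(u)$ are arbitrarily close to $r_0$, and $b(\zeta_k)$ is arbitrarily close to $b_0$, once $\eta$, $t'$ and $1/k_0$ are small. If $J$ is first taken large, Lemma~\ref{lem:incr}(b) makes $g_k(u)$ arbitrarily close to $r_0$. So $w_k\le\bar w$ and $d_k\ge\bar ws$, for a number $\bar w$ slightly above $(1-r_0)b_0$. For $k<k_0$, use $w_k\le b(\zeta_k)\le2b_0$ and $d_k\ge0$.

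(c) For $u<k/m$, the quantity $B_k(u)$ lies between $e^{-m\mathrm{KL}}/(m+1)$ and $e^{-m\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of Bernoulli$(k/m)$ from Bernoulli$(u)$. With (F4), this proves the claim on every range $t'm\le k\le t''m$. Outside this range, use $0\le-\log Y_k\le k\log(1/P_{(k)})$. For $k>t''m$, the bound is at most $m\{\log(1/Q(t''))+o_P(1)\}$. For $k<t'm$, it is w.h.p.\ at most $2b_0k\{\log(m/k)+O_P(1)\}$, by (F4) and because $Q(t)\ge t^{2b_0}$ near zero. Now let $t'\downarrow0$ and $t''\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:nostop}
Assume (A1) and $n=o(m)$. Let $t\in(0,1)$ and $1<s<\inf_{[0,t]}\kappa$. If $me^{-nI(s)}\to0$, then $L_n>tm$ w.h.p.
\end{lemma}

\begin{proof}
The hypothesis implies $n\to\infty$. By (F2), w.h.p.\ every sum of $n$ consecutive $E_k$ is at most $ns$. Apply Lemma~\ref{lem:linear}(b) with some $s'\in(s,\kappa(0))$. Outside an event of probability $\epsilon+o(1)$, for all $l\le t'm$,
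\[
\log\frac{Y_{l+n}}{Y_l}\le2b_0\sum_{k<k_0}E_k+\bar w\big(ns-(n-k_0)s'\big)<0 .
\]
For $t'm\le l\le tm$, the upper bound in \eqref{eq:sandwich} gives $Y_{l+n}<Y_l$ as well. As $\epsilon$ is arbitrary, the result follows.
\end{proof}

\begin{lemma}\label{lem:walk}
Fix $\epsilon\in(0,1)$. Let $q=\lceil\epsilon n\rceil$, $N=n+q$, $S_j=\sum_{i=1}^j(E_i-1)$ and $\delta>0$.

(a) $\PP(S_{i+n}-S_i\ge\delta n\text{ for some }0\le i\le q)\le16\exp\{-NI(1+\delta n/N)\}$.

(b) If $\delta=O(1)$ and $n\delta^2\to\infty$, then
\[
\PP(S_j>\delta j\text{ for all }q<j\le N)\ge\exp\{-(1+o(1))\,NI(1+(1+\epsilon)\delta)\}.
\]
\end{lemma}

\begin{proof}
(a) Each difference is at most $M_1+M_2$, where $M_1=\max_{0\le i\le q}(S_q-S_i)$ and $M_2=\max_{0\le j\le n}(S_{q+j}-S_q)$ are independent. For $0<\vartheta<1$, Doob's $L^2$ inequality gives $\EE e^{\vartheta M_1}\le4\,\EE e^{\vartheta S_q}$ and $\EE e^{\vartheta M_2}\le4\,\EE e^{\vartheta S_n}$. Apply Markov's inequality and optimize over $\vartheta$.

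(b) Call the event $A$. Let $\PP'$ make $E_1,\dots,E_N$ i.i.d.\ exponential with mean $s=1+(1+\epsilon)\delta$. By Kolmogorov's inequality, $\max_{j\le N}|S_j-(1+\epsilon)\delta j|<\epsilon^2\delta n$ with $\PP'$-probability $1-O(1/(n\delta^2))$. This inequality implies $A$, so $\PP'(A)\to1$. The divergence of $\PP'$ from $\PP$ is $NI(s)$, which tends to infinity. The data processing inequality gives $\PP'(A)\log(1/\PP(A))\le NI(s)+\log2$.
\end{proof}

Call the block $E_l,\dots,E_{l+N-1}$ \emph{$\delta$-high} if its centered partial sums satisfy the event in Lemma~\ref{lem:walk}(b). When \eqref{eq:sandwich} holds, Lemma~\ref{lem:scan}(b) shows that
\begin{equation}\label{eq:high}
\text{a $\delta$-high block at $l$ with $\kappa(l/m)+\eta_m\le1+\delta$ forces $L_n\le l+q$.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:log}}
Let $a>0$. If $0<t<t_a$, regularity gives $\inf_{[0,t]}\kappa>s_a$. Lemma~\ref{lem:nostop}, with $s$ between these two numbers, shows that $L_n>tm$ w.h.p.

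If $t_a<t<1$, there are an interval $[t',t'']\subset(0,t)$ and a number $\delta>0$ with $\max_{[t',t'']}\kappa<1+\delta<s_a$. Choose $\epsilon$ so that $a(1+\epsilon)I(1+(1+\epsilon)\delta)<1$. By Lemma~\ref{lem:walk}(b), a block is $\delta$-high with probability at least $m^{-1+\eta}$, for some $\eta>0$ and all large $m$. The range $[t'm,t''m]$ contains of the order of $m/\log m$ disjoint blocks, so w.h.p.\ one of them is $\delta$-high. By \eqref{eq:high}, $L_n\le tm$ w.h.p.

Hence $L_n/m\to t_a$. The case $a=0$ follows from the upper bound just proved and monotonicity in $n$, since $t_a\to0$ as $a\downarrow0$. Lemma~\ref{lem:linear}(c) and \eqref{eq:crude} give the limit of the $p$-value. Finally, either $t_a=0$ and $D(t_a)=0$, or $\kappa(t_a)=s_a>1$ and $D'(t_a)>0$. In both cases $D(t_a)<\max D$.

\subsection{Proof of Theorem \ref{thm:main}}
By \eqref{eq:crude}, $\log(\ph_n/\ph_\infty)$ and $\log(Z_n/Z_\infty)$ differ by at most $\log m$. This is negligible in (i) and (ii), so we work with the statistics.

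\textbf{Expansion near $t_*$.} Lemma~\ref{lem:linear}(c) gives $L_\infty/m\to t_*$ in probability. By (A2) and \eqref{eq:Dprime}, $\inf_{[0,t]}\kappa>1$ for every $t<t_*$. Apply Lemma~\ref{lem:nostop} to the look-ahead $\min(n,\lfloor\sqrt m\rfloor)$, and use $L_n\le L_\infty$. This shows that $L_n/m\to t_*$ in probability in all three cases.

Fix a compact neighborhood of $t_*$ in $(0,1)$ on which $\chi/2\le-D''\le2\chi$. For $k/m$ in it, put $y=(k-t_*m)/m^{2/3}$ and $k_*=\lfloor t_*m\rfloor$, and define
\[
X_m(y)\coloneqq m^{-1/3}\log\frac{Y_k}{Y_{k_*}},\qquad\Psi_m(y)\coloneqq m^{2/3}\big\{D(t_*)-D(t_*+ym^{-1/3})\big\},
\]
interpolating $X_m$ linearly. By \eqref{eq:Dprime} and Lemma~\ref{lem:linear}(a),
\[
\Delta_j=-D'(j/m)+w(j/m)(E_j-1)+O_P(m^{-1/2})(E_j+1)
\]
uniformly. Sum this between $k_*$ and $k$, and bound the averages of the $E_j$ by (F3). Uniformly in $y$, we get
\[
X_m(y)=\Psi_m(y)+W_m(y)+O_P(m^{-1/6})(1+|y|),
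\]
where $W_m(y)=m^{-1/3}\sum_{j=k_*}^{k-1}w(j/m)(E_j-1)$, with the usual sign convention for $k<k_*$. By the functional central limit theorem, $X_m\to X$ in distribution, locally uniformly. Kolmogorov's inequality gives
\[
\PP\Big(\max_{|y|\le2^i}|W_m(y)|>A\,2^{3i/4}\Big)=O(A^{-2}2^{-i/2})\qquad(i\ge0).
\]
Summing over $i$ and using $|y|\le m^{1/3}$, we obtain
\begin{equation}\label{eq:expand}
X_m(y)=\Psi_m(y)+O_P(1)(1+|y|)^{3/4}\qquad\text{uniformly in }y .
\end{equation}
Let $y_m$ and $\hat y_m$ be the values of $y$ at $k=L_n$ and $k=L_\infty$. Since $X_m(\hat y_m)\le0$ and $\Psi_m(y)\ge\chi y^2/4$, both $\hat y_m$ and $X_m(\hat y_m)$ are $O_P(1)$. Moreover,
\begin{equation}\label{eq:loss}
\log(Z_n/Z_\infty)=m^{1/3}\{X_m(y_m)-X_m(\hat y_m)\}.
\end{equation}

\textbf{Part (i).} Put
\[
H=\log(m/n^{3/2}),\qquad\delta_m=\sqrt{2H/n},\qquad\tau=w_*\delta_m/\chi .
\]
Then $H\to\infty$, $\tau\to0$, $m^{1/3}\tau\to\infty$ and $m\tau/n\asymp e^H\sqrt H$. In particular, we can use \eqref{eq:sandwich} with $\eta_m=o(\delta_m)$. By \eqref{eq:Dprime}, $\kappa(t)-1\sim\chi(t_*-t)/w_*$ as $t\uparrow t_*$. We claim that
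\begin{equation}\label{eq:location}
(t_*-L_n/m)/\tau\to1\quad\text{in probability}.
\end{equation}

First fix $\xi>1$. Choose $\epsilon\in(0,1/2)$ such that $c_\epsilon\xi^2>1$, where $c_\epsilon=(1-2\epsilon)^3/(1+2\epsilon)$. Choose $t'<t_*$ so close to $t_*$ that $\kappa(t)-1\ge(1-\epsilon)\chi(t_*-t)/w_*$ on $[t',t_*]$, and that $I(1+z)\ge(1-2\epsilon)z^2/2$ for $0\le z\le\chi(t_*-t')/w_*$. We know that $L_n>t'm$ w.h.p.

Cover the integers in $[t'm,(t_*-\xi\tau)m]$ by intervals $[l,l+q]$ whose left ends lie in that range and are spaced $q=\lceil\epsilon n\rceil$ apart. Write $l/m=t_*-v\tau$, so that $v\ge\xi$. For large $m$,
\[
\kappa(l/m)-\eta_m\ge1+\delta,\qquad\text{where }\delta=(1-2\epsilon)v\delta_m .
\]
If \eqref{eq:sandwich} holds and $L_n\in[l,l+q]$, then $Y_{L_n+n}>Y_{L_n}$ forces $\sum_{k=L_n}^{L_n+n-1}(E_k-1)>\delta n$. By Lemma~\ref{lem:walk}(a), the probability that such a window starts in $[l,l+q]$ is at most $16e^{-c_\epsilon v^2H}$. For each $j\ge1$, there are $O(e^H\sqrt H)$ intervals with $j\xi\le v<(j+1)\xi$. Hence
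\[
\PP\big(L_n\le(t_*-\xi\tau)m\big)\le o(1)+O(e^H\sqrt H)\sum_{j\ge1}e^{-c_\epsilon\xi^2j^2H}\to0 .
\]

Next fix $\xi\in(0,1)$. Choose $\epsilon$ with $(1+\epsilon)^5\xi^2<1$, and let $\delta=(1+\epsilon)\xi\delta_m$. For large $m$, we have $\kappa(l/m)+\eta_m\le1+\delta$ throughout the range $(t_*-\xi\tau)m\le l\le(t_*-\xi^2\tau)m$. This range contains of the order of $e^H\sqrt H$ disjoint blocks. By Lemma~\ref{lem:walk}(b), each is $\delta$-high with probability at least $\exp\{-(1+o(1))(1+\epsilon)^5\xi^2H\}$. So w.h.p.\ one of them is, and \eqref{eq:high} gives $L_n\le(t_*-\xi^2\tau)m$. This proves \eqref{eq:location}.

Thus $y_m=-(1+o_P(1))m^{1/3}\tau$. By \eqref{eq:expand}, \eqref{eq:loss} and Taylor's theorem,
\[
\log\frac{Z_n}{Z_\infty}=(1+o_P(1))\,\frac{\chi m\tau^2}2=(1+o_P(1))\,\frac{w_*^2}\chi\,\frac{mH}n .
\]

\textbf{Tightness and part (iii).} Suppose that $h_m\coloneqq n/m^{2/3}$ is bounded away from zero. If $L_n=L_\infty$, then $y_m=\hat y_m$. Otherwise, Lemma~\ref{lem:scan}(a) gives $y'\coloneqq y_m+h_m<\hat y_m$, and $X_m(y_m)<X_m(y')$ by the definition of $L_n$. Since $|y'|\le|y_m|+|\hat y_m|$, \eqref{eq:expand} then yields
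\[
\Psi_m(y_m)-\Psi_m(y')\le O_P(1)(1+|y_m|)^{3/4}.
\]
If $y'\le0$, the left side is at least $\chi(y_m^2-y'^2)/4\ge\chi h_m|y_m|/4$. If $y'>0$, it is at least $\chi y_m^2/4-\chi\hat y_m^2$. In all cases $y_m=O_P(1)$. As $L_n\ne L_\infty$ implies $h_m<\hat y_m-y_m=O_P(1)$, part (iii) follows.

\textbf{Part (ii).} Almost surely $W(y)=o(|y|)$ as $|y|\to\infty$, so $R_h$ is finite and the infimum defining it is attained. As in Lemma~\ref{lem:scan}(a), $R_h$ minimizes $X$ over $(-\infty,R_h+h]$. We claim that almost surely
\begin{equation}\label{eq:strict}
X(y)>X(R_h)\qquad\text{for all }y\in(R_h,R_h+h].
\end{equation}
Indeed, equality at an interior point would give two local minima of equal height. Equality only at the endpoint would give an excursion above the running minimum of length exactly $h$. For Brownian motion both events are null, the second because the L\'evy measure of the excursion lengths has no atoms. On each bounded interval, the law of the increments of $X/w_*$ is equivalent to Wiener measure. This proves \eqref{eq:strict}.

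The triple $(X_m,y_m,\hat y_m)$ is tight. Along any subsequence on which it converges in distribution, Skorokhod's representation lets us assume that it converges almost surely, say to $(X,y_0,\hat y)$. Then $X(\hat y)=\min X$. Also $X(y_0)\le X$ on $[y_0,y_0+h]$, so $y_0\ge R_h$. Conversely, by \eqref{eq:strict}, $X>X(R_h)$ on $[R_h+\epsilon,R_h+h+2\epsilon]$ for all small $\epsilon>0$. Locally uniform convergence and Lemma~\ref{lem:scan}(b) give $y_0\le R_h+\epsilon$. Hence $y_0=R_h$, and \eqref{eq:loss} gives the stated limit.

With positive probability, $X>X(0)$ on $[h,2h]$, which forces $R_h\le h$. Given the path up to time $2h$, there is positive probability that $X(3h)<\min_{(-\infty,2h]}X$. When both events occur, $X(R_h)>\min X$.

\subsection{Proof of Corollary \ref{cor:iff}}
We use \eqref{eq:crude} and the monotonicity of $Z_n$ in $n$ throughout. If $n/\log m\to\infty$, Theorem~\ref{thm:main}(i) applied to $\min(n,\lfloor\sqrt m\rfloor)$ gives $\log(\ph_n/\ph_\infty)=o_P(m)$. If not, then $n\le a\log m$ along a subsequence for some regular $a$, and Theorem~\ref{thm:log} shows that a positive fraction of $\log(1/\ph_\infty)$ is lost.

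If $n/m^{2/3}\to\infty$, then w.h.p.\ $\ph_n=\gamma_n(Z_\infty)\le\ph_\infty$. If not, then $n\le hm^{2/3}$ along a subsequence for some $h$. By Theorem~\ref{thm:main}(ii), the probability that $Z_n>mZ_\infty$ stays bounded away from zero along it. On this event $\ph_n>\ph_\infty$.

\subsection{Proof of Theorem \ref{thm:sparse}}
Once the length of the scan is controlled, the argument follows \citet{donohojin} for the power and the Hellinger method of \citet{caiwu} for the lower bound. Put
\[
G(q)\coloneqq(1+q)/2-\beta-(\sqrt q-\sqrt\rho)_+^2 .
\]
The function $\sqrt q-\sqrt{(1+q)/2-\beta}$ decreases on $[2\beta-1,4\beta-2]$ and increases afterwards. It follows that $\max_{[1-\theta,1]}G$ is positive if $\rho>\rho_\theta(\beta)$ and negative if $\rho<\rho_\theta(\beta)$. Let $F_1$ and $f_1$ be the CDF and density of a $p$-value from the component $N(\mu,1)$. Gaussian tail bounds give
\[
F_1(m^{-q})=m^{-(\sqrt q-\sqrt\rho)_+^2+o(1)}\quad\text{for fixed }q>0,\qquad f_1(m^{-q})\le m^{2\sqrt{q\rho}-\rho}\quad\text{for all }q>0.
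\]

\textbf{Case 1: $\rho>\rho_\theta(\beta)$.} If $\theta=0$, then $G(1)>0$. For some $q>1$ we therefore have $m\varepsilon F_1(m^{-q})\to\infty$. So w.h.p.\ $Z_n\le mP_{(1)}\le m^{1-q}$, and $\gamma_n(m^{1-q})\to0$ by Theorem~\ref{thm:length}.

If $\theta>0$, choose $q\in(1-\theta,1)$ with $G(q)>0$, and then $0<\eta<\min\{G(q),(1-q)/2\}$. Let $u=m^{-q}$ and $k=\lceil mu+m^{(1-q)/2+\eta}\rceil$, so that $k\le\min(n,m)$ for large $m$. The expected number of $p$-values below $u$ is $mu+m^{(1-q)/2+G(q)+o(1)}$. By Chebyshev's inequality, $P_{(k)}\le u$ w.h.p. Lemma~\ref{lem:scan}(a), \eqref{eq:crude} and the Chernoff bound then give
\[
\ph_n\le mB_k(u)\le m\exp(-m^{2\eta}/3)\to0 .
\]

\textbf{Case 2: $\rho<\rho_\theta(\beta)$.} If $\theta=1$, let $q_0=0$. Otherwise choose $q_0\in(0,1-\theta)$ such that $G<0$ on $[q_0,1]$. Put $u_0=m^{-q_0}$ and consider the censored observations $\min(P_i,u_0)$. Since $(\sqrt z-1)^2\le\min\{|z-1|,|z-1|^2\}$, the squared Hellinger distance between their null and alternative laws is at most
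\[
2\varepsilon^2+\varepsilon F_1(1/m)+\varepsilon^2\int_{1/m}^{u_0}f_1(u)^2\,du .
\]
Here $2\varepsilon^2$ accounts for the atom at $u_0$ and for the set where $f_1\le1$. Substituting $u=m^{-q}$, we see that $m$ times this quantity is at most
\[
2m^{1-2\beta}+m^{G(1)+o(1)}+(\log m)\max_{q_0\le q\le1}m^{2G(q)}\to0 .
\]
The total variation distance between the two laws of the censored sample therefore tends to zero. The test has size exactly $\alpha$, so this completes the proof when $\theta=1$.

For $\theta<1$, let $A$ be the event that $L_n+n\le m$ and $P_{(L_n+n)}<u_0$. Both $A$ and $A\cap\{\ph_n\le\alpha\}$ are determined by the censored sample. Take $\theta'\in(\theta,1-q_0)$. Under the null hypothesis, $L_n+n\le m^{\theta'}$ w.h.p.\ by Theorem~\ref{thm:length}, and $P_{(\lceil m^{\theta'}\rceil)}<u_0$ w.h.p. Thus $A$ occurs w.h.p.\ under the null hypothesis, and hence also under the alternative. We conclude that $\PP(\ph_n\le\alpha)=\PP_0(\ph_n\le\alpha)+o(1)=\alpha+o(1)$.

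\end{document}
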